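\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4wide,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\Jh}{\widehat{J}^K_{M,N}}
\newcommand{\Jt}{\widetilde{J}^K_{M,N}}
\DeclareMathOperator{\ent}{Ent}

\title{Optimal dimension-free approximation of differential entropy\\ in Bayesian optimal experimental design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under additive Gaussian noise, the expected information gain of an experiment equals the differential entropy of the evidence up to a known constant. Chen, Helin, Hyv\"onen and Suzuki estimate this entropy from $M$ evaluations of the forward map by means of a Gaussian mixture. For an $L_1$-Lipschitz map and a prior with $\E\exp(L_2\|X\|^2)<\infty$, they prove the rate $M^{-1/2}$ under the signal-to-noise restriction $L_1^2<L_2/2$. Their constant depends on the data dimension $d$.

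We determine which rates hold with constants independent of $d$. The optimal exponent among all adaptive randomized algorithms is $\min\{1/2,\,2L_2/L_1^2\}$. A reweighted mixture attains it, exactly if $L_1^2<4L_2$ and up to an arbitrarily small loss otherwise. The original mixture has the rate $M^{-1/2}$ for $L_1^2<8L_2/3$, and $8/3$ cannot be increased. For Gaussian priors on Banach spaces no restriction is needed. We also prove almost first-order convergence of the quasi-Monte Carlo variant for uniform and Gaussian priors, under explicit derivative bounds, simultaneously for all designs and data dimensions.

\medskip\noindent\textbf{Keywords:} Bayesian optimal experimental design, differential entropy, Gaussian mixture model, importance sampling, lower bounds, quasi-Monte Carlo.

\noindent\textbf{Mathematics Subject Classification:} 62K05, 62F15, 65C05, 65D32
\end{abstract}

\section{Introduction}

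Many experiments return images, fields or long time series. Refining the resolution of such a measurement increases the number of recorded values, while the total signal energy relative to the noise may stay bounded. Bayesian optimal experimental design (OED) ranks experiments by their expected information gain (EIG), and one would like the cost of this ranking to be insensitive to the resolution. This paper identifies when that is possible.

Let the unknown $X$ have a prior $\mu$ on a separable Banach space $\X$, and let the data be
\begin{equation}\label{eq:model}
Y=\G(X)+\epsilon\in\R^d,\qquad \epsilon\sim\mathcal N(0,\Gamma),
\end{equation}
with $\epsilon$ independent of $X$. The forward map $\G$ and the covariance $\Gamma$ may depend on a design, which we suppress. Distances between data are measured in the norm $\|y\|_\Gamma=|\Gamma^{-1/2}y|$. If $\pi$ denotes the evidence, i.e., the density of $Y$, then the EIG is
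\[
U=J-\tfrac12\log\det(2\pi e\,\Gamma),\qquad J=\ent(\pi)=-\int_{\R^d}\pi(y)\log\pi(y)\,\rd y .
\]
The task is therefore to compute $J$. We measure cost by the number of forward evaluations.

Let $\G_K$ be a computable approximation of $\G$, with error $\delta_K=(\E^\mu\|\G(X)-\G_K(X)\|_\Gamma^2)^{1/2}<\infty$. Given nodes $X_m$ and probability weights $p_m$, define a Gaussian mixture model (GMM) and an entropy estimator by
\begin{equation}\label{eq:estimator}
\pi_M^K=\sum_{m=1}^Mp_m\,\mathcal N(\G_K(X_m),\Gamma),\qquad
\Jh=-\frac1N\sum_{n=1}^N\log\pi_M^K(Y_n),
\end{equation}
where the $Y_n$ are drawn independently from $\pi_M^K$. Chen, Helin, Hyv\"onen and Suzuki \cite{CHHS} analyze \eqref{eq:estimator} with $p_m=1/M$. Their Monte Carlo (MC) result \cite[Theorem~2]{CHHS} concerns independent nodes from the prior. If $\G$ and $\G_K$ are $L_1$-Lipschitz, $\E^\mu\exp(L_2\|X\|^2)<\infty$, $\delta_K$ is bounded, and
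\begin{equation}\label{eq:old}
L_1^2<\tfrac12L_2,
\end{equation}
then the root mean squared error (RMSE) is at most $C(\delta_K+M^{-1/2}+N^{-1/2})$, where $C$ depends on $d$. With quasi-Monte Carlo (QMC) nodes they obtain almost $M^{-1}$ in place of $M^{-1/2}$. For a Gaussian prior, their QMC result is conditional on an integrability property of the posterior.

The restriction \eqref{eq:old} and the dependence on $d$ have to be studied together. For fixed $d$, Goldfeld et al.\ \cite{GGNP} prove that the mixture entropy has mean absolute error $e^{\mathcal O(d)}M^{-1/2}$ for every sub-Gaussian signal. This bound becomes informative only when $M$ is exponential in $d$. We ask which rates hold uniformly in $d$, and at which signal-to-noise ratios $L_1^2/L_2$.

\subsection{Our contribution}

Write $Y_n=\G_K(X_{m_n})+\epsilon_n$, where $m_n$ is the mixture component from which $Y_n$ is drawn. Even for $\G_K=0$, the estimator $\Jh$ has variance $d/(2N)$. We remove this term by a control variate:
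\begin{equation}\label{eq:cv}
\Jt=\Jh-\frac1{2N}\sum_{n=1}^N\big(\|\epsilon_n\|_\Gamma^2-d\big).
\end{equation}
Every RMSE bound below holds for $\Jh$ as well after adding $\sqrt{d/(2N)}$. Our results are as follows.
\begin{itemize}
\item Theorem~\ref{thm:MC} gives the rate $M^{-1/2}$ for the equal-weight mixture whenever $L_1^2<\frac83L_2$. With nodes drawn from a tilted prior, the range grows to $L_1^2<4L_2$, and beyond it every exponent below $2L_2/L_1^2$ is attained. The constants do not depend on $d$, $K$ or $\X$.
\item Theorem~\ref{thm:lower} shows that both thresholds are sharp. Moreover, no algorithm has a dimension-free exponent larger than $\min\{\frac12,2L_2/L_1^2\}$, even if it knows the prior and chooses its nodes adaptively.
\item Theorem~\ref{thm:Gauss} removes the restriction on $L_1$ for all Gaussian priors. The error is controlled by the single number $L_1^2\,\E\|X-\E X\|^2$.
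\item Theorem~\ref{thm:QMC} gives the QMC rate $M^{-1+\varepsilon}$ for uniform and Gaussian priors under bounds on the mixed first derivatives of $\G_K$. The constant is independent of $d$, and also of $K$ for suitably summable uniform derivative bounds. A single random variable bounds the surrogate errors of all designs.
\end{itemize}
Table~\ref{tab} summarizes the MC results. Throughout, ``dimension-free'' refers to a fixed Lipschitz constant in the norm $\|\cdot\|_\Gamma$. There is thus no conflict with the exponential sample complexity proved in \cite{GGNP}, where the signal energy grows with $d$.

\begin{table}[h]
\centering\small
\caption{Conditions for the rate $M^{-1/2}$ with a Lipschitz forward map.}\label{tab}
\begin{tabular}{@{}lllll@{}}
\hline
Result & Prior & Weights & Condition & Dependence on $d$\\
\hline
Goldfeld et al.\ \cite{GGNP} & sub-Gaussian & equal & none & $e^{\mathcal O(d)}$\\
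Chen et al.\ \cite{CHHS} & sub-Gaussian & equal & $L_1^2<L_2/2$ & not tracked\\
Theorems~\ref{thm:MC} and \ref{thm:lower} & sub-Gaussian & equal & $L_1^2<8L_2/3$, sharp & none\\
Theorems~\ref{thm:MC} and \ref{thm:lower} & sub-Gaussian & tilted & $L_1^2<4L_2$, sharp for all algorithms & none\\
Theorem~\ref{thm:Gauss} & Gaussian & equal & none & none\\
\hline
\end{tabular}
\end{table}

\subsection{Other related work}

For smoothed empirical measures, Goldfeld et al.\ \cite[Eq.~(12)]{GGNP} bound the $\chi^2$-information by an exponential moment of the squared distance between two independent signals. That bound is dimension-free, but it is finite only for sufficiently light tails. Block et al.\ \cite{BJPR} obtain Kullback--Leibler (KL) rates for arbitrary sub-Gaussian constants in fixed dimension. Lee and Ma \cite{LM} prove dimension-free comparisons between divergences of Gaussian mixtures with bounded mixing distributions.

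On the QMC side, Kaarnioja and Schillings \cite{KS} obtain EIG estimates on bounded parameter domains that are robust in the parameter dimension, with constants depending on $d$; see also \cite[Remark~7]{CHHS}. Multilevel and median estimators are developed in \cite{BCEKT,BLT}, and the latter reach higher orders for smoother integrands in fixed dimension. What is new in Theorem~\ref{thm:QMC} is the uniformity and the explicit hypothesis for Gaussian priors, not the order.

Several of our tools are known. The variational formula in Lemma~\ref{lem:basic}(ii) is classical and is used for OED in \cite{Foster}. Wasserstein continuity of smoothed entropies is due to Polyanskiy and Wu \cite{PW}. The bias estimate in Proposition~\ref{prop:MC} is a weighted form of the soft-covering argument \cite{Hayashi,HK}. Our lower bound uses two priors with matching moments, a method applied to discrete entropy in \cite{JVHW,WY}.

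\subsection{Outline}

Section~\ref{sec:decomp} decomposes the error for a general mixture surrogate. Section~\ref{sec:MC} contains the MC upper and lower bounds, and Section~\ref{sec:QMC} treats lattice rules. Section~\ref{sec:examples} discusses two model problems, and Section~\ref{sec:concl} concludes. A derivative estimate is proved in the appendix.

\section{Entropy estimator and error decomposition}\label{sec:decomp}

Multiplying the data by $\Gamma^{-1/2}$ shifts $J$ and its estimators by the same constant, and translating the data changes nothing. Hence we assume from now on that $\Gamma=I$ and $\G_K(0)=0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$-norm of a random variable, $\varphi_s$ for the density of $\mathcal N(s,I)$, and $h_d=\ent(\varphi_0)$. The vector $Z\sim\mathcal N(0,I)$ is independent of everything else.

For a probability measure $\rho$ on $\R^d$, let $m_k(\rho)=\int|s|^k\rho(\rd s)$. If $m_2(\rho)<\infty$, define
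\[
\pi_\rho=\int\varphi_s\,\rho(\rd s),\qquad I(\rho)=\ent(\pi_\rho)-h_d,\qquad
\imath_\rho(s,z)=\log\frac{\varphi_0(z)}{\pi_\rho(s+z)},\qquad \psi_\rho(s)=\E\,\imath_\rho(s,Z).
\]
Let $\nu$ and $\nu^K$ be the laws of $\G(X)$ and $\G_K(X)$, and let $\nu_M^K=\sum_mp_m\delta_{\G_K(X_m)}$. Then $U=I(\nu)$ and $\ent(\pi_M^K)=h_d+I(\nu_M^K)$.

\begin{lemma}[Basic properties]\label{lem:basic}
Let $\rho$ and $\rho'$ have finite second moments.
\begin{itemize}
\item[(i)] We have $0\le\psi_\rho(s)\le|s|^2+m_2(\rho)$ and $\|\imath_\rho(s,Z)\|_2\le1+|s|^2+m_2(\rho)$.
\item[(ii)] We have $\int\psi_{\rho'}\,\rd\rho=I(\rho)+\KL(\pi_\rho,\pi_{\rho'})$. In particular,
\begin{equation}\label{eq:min}
0\le I(\rho)=\int\psi_\rho\,\rd\rho=\min_{\rho'}\int\psi_{\rho'}\,\rd\rho\le\tfrac12m_2(\rho).
\end{equation}
\item[(iii)] For any coupling of $S\sim\rho$ and $S'\sim\rho'$, we have $|\sqrt{2I(\rho)}-\sqrt{2I(\rho')}|\le\|S-S'\|_2$.
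\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $V=\int|t-s|^2\rho(\rd t)\le2|s|^2+2m_2(\rho)$. By definition,
\begin{equation}\label{eq:imath}
e^{-\imath_\rho(s,z)}=\int\exp\big(z\cdot(t-s)-\tfrac12|t-s|^2\big)\rho(\rd t),
\end{equation}
so $\E e^{-\imath_\rho(s,Z)}=1$ and $\psi_\rho\ge0$. Since $u^2\le e^u$ for $u\ge0$, the negative part of $\imath_\rho(s,Z)$ has second moment at most $1$. Jensen's inequality gives $\imath_\rho(s,Z)\le Z\cdot\int(s-t)\rho(\rd t)+V/2$. The right-hand side has mean $V/2$ and second moment at most $V+V^2/4$. Thus $\psi_\rho(s)\le V/2$ and $\E\,\imath_\rho(s,Z)^2\le(1+V/2)^2$.

(ii) Integrate $\psi_{\rho'}(s)=-h_d-\E\log\pi_{\rho'}(s+Z)$ against $\rho$. The last bound in \eqref{eq:min} comes from $\psi_{\delta_0}(s)=|s|^2/2$.

(iii) The function $\log\pi_{\rho'}(y)+|y|^2/2$ is a log-Laplace transform and hence convex. The smooth function $\psi=\psi_{\rho'}$ therefore satisfies
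\[
0\le\psi(s+h)\le\psi(s)+\nabla\psi(s)\cdot h+\tfrac12|h|^2 .
\]
Taking $h=-\nabla\psi(s)$ shows that $|\nabla\psi|^2\le2\psi$, and then the same inequality shows that $\sqrt{2\psi}$ is $1$-Lipschitz. By \eqref{eq:min},
\[
\sqrt{2I(\rho)}\le\big\|\sqrt{2\psi(S)}\big\|_2\le\big\|\sqrt{2\psi(S')}\big\|_2+\|S-S'\|_2=\sqrt{2I(\rho')}+\|S-S'\|_2 .
\]
The claim follows by symmetry.
\end{proof}

\begin{theorem}\label{thm:decomp}
Suppose $m_2(\nu^K)<\infty$. For any random nodes and probability weights,
\begin{equation}\label{eq:decomp}
\|J-\Jt\|_2\le\sqrt{m_2(\nu^K)}\,\delta_K+\frac{\delta_K^2}2+\big\|I(\nu^K)-I(\nu_M^K)\big\|_2+\frac{1+2\sqrt{\E\,m_4(\nu_M^K)}}{\sqrt N}.
\end{equation}
Moreover, $\|\Jh-\Jt\|_2=\sqrt{d/(2N)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(iii) and \eqref{eq:min}, the first two terms bound $|I(\nu)-I(\nu^K)|$. Conditionally on $\rho=\nu_M^K$, the difference $\Jt-h_d$ is an average of $N$ independent copies of $\imath_\rho(S,Z)$ with $S\sim\rho$. Their mean is $I(\rho)$, and their second moment is at most $(1+2\sqrt{m_4(\rho)})^2$ by Lemma~\ref{lem:basic}(i). The triangle inequality gives \eqref{eq:decomp}. The last claim holds because $|Z|^2$ has variance $2d$.
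\end{proof}

\section{MC based GMM evidence surrogate}\label{sec:MC}

We use the following part of \cite[Assumption~1]{CHHS}. Nothing is required of $\G$ beyond $\delta_K<\infty$.

\begin{assumption}\label{ass:MC}
There are $L_1,L_2>0$ such that
\begin{itemize}
\item[(i)] (Lipschitz forward map) $|\G_K(x)-\G_K(x')|\le L_1\|x-x'\|$ for all $x,x'\in\X$;
\item[(ii)] (sub-Gaussian prior) $A:=\E^\mu\exp(L_2\|X\|^2)<\infty$.
\end{itemize}
\end{assumption}

For $\beta\in[0,L_2)$, set
\[
A_\beta=\E^\mu e^{\beta\|X\|^2}\in[1,A],\qquad w(x)=A_\beta e^{-\beta\|x\|^2},\qquad \mu_\beta(\rd x)=\frac{\mu(\rd x)}{w(x)} .
\]
We draw $X_1,\dots,X_M$ independently from $\mu_\beta$ and take $p_m=w(X_m)/\sum_jw(X_j)$ in \eqref{eq:estimator}. Sampling from $\mu_\beta$ involves no forward evaluations, and the weights do not require knowledge of $A_\beta$. The choice $\beta=0$ gives the surrogate of \cite{CHHS}. We abbreviate $\imath(x,z)=\imath_{\nu^K}(\G_K(x),z)$.

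The next proposition separates the fluctuations, which need only polynomial moments, from the bias.

\begin{proposition}\label{prop:MC}
Let Assumption~\ref{ass:MC} hold and put $\kappa=L_1^2(\E^{\mu_\beta}\|X\|^8)^{1/4}$. Then $\E\,m_4(\nu_M^K)\le\kappa^2$, and for every $\lambda\in(0,1]$,
\[
\big\|I(\nu^K)-I(\nu_M^K)\big\|_2\le\frac{3A_\beta\kappa}{\sqrt M}+\frac{1}{\lambda M^\lambda}\,\E\big[w(X)^\lambda e^{\lambda\imath(X,Z)}\big],\qquad X\sim\mu .
\]
\end{proposition}

\begin{proof}
Write $S_m=\G_K(X_m)$, $w_m=w(X_m)$ and $\bar w=M^{-1}\sum_mw_m$. The weights decrease with $\|X_m\|$, so Chebyshev's sum inequality gives
\begin{equation}\label{eq:cheb}
m_k(\nu_M^K)\le\frac{L_1^k}M\sum_{m=1}^M\|X_m\|^k .
\end{equation}
This proves the first claim. By \eqref{eq:min},
\[
T:=\bar w\,I(\nu_M^K)=\min_\rho\frac1M\sum_{m=1}^Mw_m\psi_\rho(S_m).
\]

\emph{Normalization.} We have $\|I(\nu_M^K)\|_4\le\kappa/2$ by \eqref{eq:min} and \eqref{eq:cheb}. The variables $w_m-1$ are independent, centered and bounded in modulus by $A_\beta$, so $\E(\bar w-1)^4\le3A_\beta^4/M^2$. H\"older's inequality yields $\|I(\nu_M^K)-T\|_2\le A_\beta\kappa/\sqrt M$.

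\emph{Variance.} For $M=1$ we have $T=0$. For $M\ge2$, let $T_m$ be the minimum above with the $m$th summand omitted. It does not depend on $X_m$, and it is attained at the weighted empirical measure $\rho_m$ of the other points. Hence
\[
0\le T-T_m\le\frac{w_m}M\psi_{\rho_m}(S_m)\le\frac{A_\beta}M\big(|S_m|^2+m_2(\rho_m)\big).
\]
Applying \eqref{eq:cheb} to $\rho_m$ gives $\|T-T_m\|_2\le2A_\beta\kappa/M$. The Efron--Stein inequality $\operatorname{Var}T\le\sum_m\E(T-T_m)^2$ \cite[Theorem~3.1]{BLM} shows that $\|T-\E T\|_2\le2A_\beta\kappa/\sqrt M$.

\emph{Bias.} Choosing $\rho=\nu^K$ in the minimum gives $\E T\le I(\nu^K)$. Let $Y=S_1+Z$. By symmetry,
\begin{align*}
I(\nu^K)-\E T&=\E\big[w_1\big(\psi_{\nu^K}(S_1)-\psi_{\nu_M^K}(S_1)\big)\big]\\
&=\E\bigg[w_1\log\bigg(\frac1M\sum_{m=1}^M\frac{w_m\varphi_{S_m}(Y)}{\pi_{\nu^K}(Y)}\bigg)\bigg]-\E[\bar w\log\bar w].
\end{align*}
Here $\E[\bar w\log\bar w]\ge0$, because $\E\bar w=1$. Given $X_1$ and $Z$, the first summand equals $w_1e^{\imath(X_1,Z)}$ and each of the others has mean one. The conditional Jensen inequality gives
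\[
0\le I(\nu^K)-\E T\le\E\log\big(1+w(X)e^{\imath(X,Z)}/M\big),\qquad X\sim\mu .
\]
Use $\log(1+t)\le t^\lambda/\lambda$ and add the three contributions.
\end{proof}

\begin{lemma}\label{lem:gibbs}
Let Assumption~\ref{ass:MC} hold. For $x\in\X$, $\lambda>0$ and any probability measure $q$ on $\X$,
\[
\E\,e^{\lambda\imath(x,Z)}\le\exp\Big(\lambda\KL(q,\mu)+\frac{\lambda(1+\lambda)}2L_1^2\int\|x-x'\|^2q(\rd x')\Big).
\]
\end{lemma}

\begin{proof}
We may assume that the right-hand side is finite. Put $g(x')=\G_K(x')-\G_K(x)$. Apply the Gibbs inequality $\log\int e^F\rd\mu\ge\int F\,\rd q-\KL(q,\mu)$ to \eqref{eq:imath}. This gives
\[
\imath(x,Z)\le\KL(q,\mu)+\frac12\int|g|^2\,\rd q-Z\cdot\int g\,\rd q .
\]
The last term is a centered Gaussian variable with variance at most $\int|g|^2\,\rd q$, and $|g(x')|\le L_1\|x-x'\|$.
\end{proof}

\subsection{Sub-Gaussian prior}

Define
\[
a=\frac{L_2}{L_1^2},\qquad \lambda_0=\frac{\sqrt{1+8a}-1}2,\qquad\text{so that}\quad\frac{\lambda_0(1+\lambda_0)}2=a .
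\]

\begin{theorem}\label{thm:MC}
Let Assumption~\ref{ass:MC} hold and let $0<\lambda\le\frac12$. Suppose that either
\begin{itemize}
\item[(i)] $\lambda<\lambda_0$ and $\beta=0$, or
\item[(ii)] $\lambda<2a$ and $\beta=\lambda L_1^2/2$.
\end{itemize}
Then for all $M,N\ge1$,
\[
\|J-\Jt\|_2\le C\big(\delta_K+\delta_K^2+M^{-\lambda}+N^{-1/2}\big),
\]
where $C$ depends only on $L_1$, $L_2$, $A$ and $\lambda$. In particular, $\lambda=\frac12$ is admissible in (i) if $L_1^2<\frac83L_2$, and in (ii) if $L_1^2<4L_2$.
\end{theorem}

\begin{proof}
In both cases, $\beta<L_2$ and
\begin{equation}\label{eq:cond}
\tfrac12\lambda(1+\lambda)L_1^2-\lambda\beta<L_2 .
\end{equation}
Let $\sigma^2=\E^\mu\|X\|^2\le A/L_2$. Lemma~\ref{lem:gibbs} with $q=\mu$ gives
\[
\E\big[w(X)^\lambda e^{\lambda\imath(X,Z)}\big]\le A^\lambda\,\E^\mu\exp\Big(\tfrac12\lambda(1+\lambda)L_1^2(\|X\|+\sigma)^2-\lambda\beta\|X\|^2\Big).
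\]
By \eqref{eq:cond}, the exponent is at most $L_2\|X\|^2+C$, so the right-hand side is at most $A^{1+\lambda}e^C$. Furthermore, $m_2(\nu^K)\le L_1^2\sigma^2$ and $\E^{\mu_\beta}\|X\|^8\le A\sup_{r\ge0}r^8e^{-(L_2-\beta)r^2}$. Proposition~\ref{prop:MC} and Theorem~\ref{thm:decomp} complete the proof.
\end{proof}

\begin{remark}
Since $\varphi_0\le1$, we also have $\E e^{\imath(X,Z)/2}\le\int\sqrt{\pi_{\nu^K}}\,\rd y$. By the Cauchy--Schwarz inequality, this is finite whenever $m_{d+1}(\nu^K)<\infty$. Hence, if $C$ may depend on $d$, the rate $M^{-1/2}$ holds with $\beta=0$ for all $L_1$ and $L_2$. This is a mean-square version of the result of \cite{GGNP}, and it shows that \eqref{eq:old} can simply be deleted from \cite[Theorem~2]{CHHS}.
\end{remark}

\subsection{Gaussian prior}

For a Gaussian prior, the measure $q$ in Lemma~\ref{lem:gibbs} can be shifted towards $x$. The best shift is controlled by the dual form of Talagrand's transport inequality, due to Bobkov and G\"otze \cite{BG}: if $\xi\sim\mathcal N(0,I_n)$ and $f\ge0$ is continuous, then
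\begin{equation}\label{eq:BG}
\E\exp\Big(\inf_{h\in\R^n}\big\{f(\xi-h)+\tfrac12|h|^2\big\}\Big)\le\exp\big(\E f(\xi)\big).
\end{equation}

\begin{theorem}\label{thm:Gauss}
Let $\mu$ be a Gaussian measure on $\X$, let $\G_K$ be $L_1$-Lipschitz, and put $v=L_1^2\,\E\|X-\E X\|^2$. Then
\begin{equation}\label{eq:chi}
\E\,e^{\imath(X,Z)}\le e^{2v}.
\end{equation}
For $\beta=0$ and all $M,N\ge1$, there holds, with a universal constant $C$,
\[
\|J-\Jt\|_2\le\sqrt v\,\delta_K+\frac{\delta_K^2}2+\frac{Cv}{\sqrt M}+\frac{e^{2v}}M+\frac{1+Cv}{\sqrt N}.
\]
\end{theorem}

\begin{proof}
After translations of $x$ and of the data, we may assume $\E X=0$ and $\G_K(0)=0$. Suppose first that $X=B\xi$, with $B:\R^n\to\X$ linear and $\xi\sim\mathcal N(0,I_n)$. Let $\xi'$ be an independent copy of $\xi$, and put $f(\eta)=L_1^2\,\E\|B(\eta-\xi')\|^2$. The law $q$ of $B(h+\xi')$ satisfies $\KL(q,\mu)\le|h|^2/2$. Lemma~\ref{lem:gibbs} with $\lambda=1$ therefore gives
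\[
\E\,e^{\imath(B\eta,Z)}\le\exp\big(f(\eta-h)+\tfrac12|h|^2\big)\qquad\text{for all }\eta,h\in\R^n .
\]
Since $\xi-\xi'$ has the law of $\sqrt2\,\xi$, we have $\E f(\xi)=2v$. Now \eqref{eq:chi} follows from \eqref{eq:BG}.

In general, $X$ can be represented as a series $\sum_j\xi_je_j$ with $e_j\in\X$ and independent standard normal coefficients, converging almost surely and in $L^2$ \cite[Section~3.5]{Bogachev}. Denote the partial sums by $X^{(n)}$. The function $\varphi_0$ is Lipschitz, so the densities $\pi_n(y)=\E\,\varphi_0(y-\G_K(X^{(n)}))$ converge uniformly to $\pi_{\nu^K}$. Consequently,
\[
\frac{\varphi_0(Z)}{\pi_n(\G_K(X^{(n)})+Z)}\longrightarrow e^{\imath(X,Z)}\quad\text{almost surely},
\]
and Fatou's lemma proves \eqref{eq:chi}.

Assumption~\ref{ass:MC} holds for some $L_2$ by Fernique's theorem. The moments of the norm of a centered Gaussian vector are equivalent up to universal constants \cite[Corollary~3.2]{LT}, so $\kappa\le Cv$. Also $m_2(\nu^K)\le v$. Apply Proposition~\ref{prop:MC} with $\lambda=1$ and then Theorem~\ref{thm:decomp}.
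\end{proof}

\begin{remark}
The exponential dependence on $v$ cannot be avoided with mixture surrogates. Take $\mu=\mathcal N(0,I_d/d)$ and $\G(x)=\G_K(x)=\sqrt v\,x$. As $d\to\infty$, we have $\E e^{\imath(X,Z)}=(1+v/d)^d\to e^v$ and $U\to v/2$, whereas $I(\rho)\le\log M$ for every $\rho$ with $M$ atoms.
\end{remark}

\subsection{Optimality}

An \emph{algorithm with $M$ evaluations} knows $\mu$, $d$ and $L_1$. It evaluates $\G$ exactly at no more than $M$ points of $\X$, chosen adaptively and possibly at random, and returns an estimate $\widehat J$. All other computations are free.

\begin{theorem}\label{thm:lower}
For all $L_1,L_2>0$ there is a prior $\mu$ on $\ell^1$ with $\E^\mu\exp(L_2\|X\|^2)\le2$ such that the following holds for every $\varepsilon>0$ and all sufficiently large $M$.
\begin{itemize}
\item[(i)] There are $d$ and an $L_1$-Lipschitz map $\G=\G_K$ for which the equal-weight estimators ($\beta=0$) satisfy $J-\E\Jh=J-\E\Jt\ge M^{-\lambda_0-\varepsilon}$ for every $N$.
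\item[(ii)] For every algorithm with $M$ evaluations, there are $d$ and an $L_1$-Lipschitz map $\G$ such that
\[
\E|J-\widehat J|\ge M^{-\min\{1/2,\,2L_2/L_1^2\}-\varepsilon}.
\]
\end{itemize}
\end{theorem}

The difficult maps send a rare part of the prior into many orthogonal directions. We first estimate the information gain of such signals. Let $u_1,\dots,u_d$ be the coordinate vectors of $\R^d$, let $u_0=0$, and let $Q(z)$ be the probability that a standard normal variable exceeds $z$.

\begin{lemma}\label{lem:simplex}
Let $R>0$ and let $\rho=\sum_{k=0}^d\theta_k\delta_{Ru_k}$ be a probability measure. Then
\[
I(\rho)=\frac{R^2}2\sum_{k\ge1}\theta_k-D(\rho),\qquad D(\rho):=\KL(\pi_\rho,\varphi_0).
\]
For every $\theta>0$ and $\lambda\in(0,1]$,
\[
Q\Big(\frac{2-\log\theta}R-\frac R2\Big)\sum_{k\ge1:\ \theta_k\ge\theta}\theta_k\ \le\ D(\rho)\ \le\ \frac1\lambda e^{\lambda(1+\lambda)R^2/2}\sum_{k\ge1}\theta_k^{1+\lambda}.
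\]
\end{lemma}

\begin{proof}
The identity is Lemma~\ref{lem:basic}(ii) with $\rho'=\delta_0$. Put
\[
\Lambda(y)=\frac{\pi_\rho(y)}{\varphi_0(y)}=\theta_0+\sum_{k\ge1}\theta_ke^{Ry_k-R^2/2},
\]
so that $D(\rho)=\sum_{k\ge0}\theta_k\E\log\Lambda(Ru_k+Z)$. The term $k=0$ is nonpositive. For $k\ge1$, Jensen's inequality conditionally on $Z_k$ gives
\[
\E\log\Lambda(Ru_k+Z)\le\E\log\big(1+\theta_ke^{RZ_k+R^2/2}\big)\le\lambda^{-1}\theta_k^\lambda e^{\lambda(1+\lambda)R^2/2}.
\]
This proves the upper bound.

For the lower bound, suppose that $H=\{k\ge1:\theta_k\ge\theta\}$ is nonempty, and put $z=(2-\log\theta)/R+R/2$. Let $P_1$ and $P_0$ be the probabilities of $\{y:\max_{k\in H}y_k>z\}$ under $\pi_\rho$ and $\varphi_0$. Since $Q(z-R)\ge e^{Rz-R^2/2}Q(z)=e^2Q(z)/\theta$, we have
\[
P_1\ge Q(z-R)\sum_{k\in H}\theta_k\ge e^2|H|\,Q(z)\ge e^2P_0 .
\]
The data processing inequality gives $D(\rho)\ge P_1\log(P_1/P_0)+(1-P_1)\log(1-P_1)\ge2P_1-P_1=P_1$.
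\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By rescaling $x$ we may assume $L_1=1$ and $L_2=a$. Asymptotic notation refers to $M\to\infty$ with $a$ and $\varepsilon$ fixed.

\emph{Step 1: the prior and the maps.} For integers $R\ge2$, put
\[
p_R=R^{-2}e^{-aR^2},\qquad d_R=\big\lceil e^{(a+1/2)R^2}\big\rceil .
\]
Take disjoint sets $\mathcal I_R\subset\N$ of finite cardinalities $n_R$, specified below, and let $e_j$ be the coordinate vectors of $\ell^1$. The prior gives mass $p_R/n_R$ to each point $Re_j$ with $j\in\mathcal I_R$, and the remaining mass to $0$. Then $\E e^{a\|X\|^2}\le1+\sum_{R\ge2}R^{-2}\le2$.

For one fixed $R$ and a labelling $f:\mathcal I_R\to\{0,\dots,d\}$, define
\[
\G_f(x)=\sum_{j\in\mathcal I_R}\big(R-\|x-Re_j\|\big)_+\,u_{f(j)} .
\]
The open balls $B(Re_j,R)$ are disjoint and contain no atoms of $\mu$ other than their centers. Each summand is $1$-Lipschitz. If $x$ and $x'$ lie in different balls, with indices $j$ and $j'$, then
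\[
|\G_f(x)-\G_f(x')|\le2R-\|x-Re_j\|-\|x'-Re_{j'}\|\le\|x-x'\| .
\]
Hence $\G_f$ is $1$-Lipschitz, and one evaluation reveals at most one label. The law $\nu_f$ of $\G_f(X)$ has the form considered in Lemma~\ref{lem:simplex}, with $\theta_k=p_R|f^{-1}(k)|/n_R$ for $k\ge1$.

For $d=d_R$ and $t\in[0,1]^d$, let $\rho_t$ be the measure in Lemma~\ref{lem:simplex} with $\theta_k=p_Rt_k/d$ for $k\ge1$. Let $\mathbb P_t$ be the law under which the labels are independent and equal $k\ge1$ with probability $t_k/d$. The functional $I$ is uniformly continuous in the weights $(\theta_k)$, and the label frequencies have variances at most $1/n_R$. We can therefore fix $n_R\ge e^{R^3}$ so large that
\begin{equation}\label{eq:lln}
\sup_t\mathbb P_t\big(|I(\nu_f)-I(\rho_t)|>1/d_R\big)\le1/R .
\end{equation}
This completes the definition of $\mu$, which does not depend on $M$ or $\varepsilon$.

\emph{Step 2: proof of (i).} Let $R\ge2$ be minimal with $(\lambda_0+\frac12)R^2\ge\log M$. Let $d=n_R$, and let $f$ be a bijection onto $\{1,\dots,d\}$. The weights of $\nu_M^K$ are multiples of $1/M$, and its mass outside the origin has mean $p_R$. Apply Lemma~\ref{lem:simplex} to $\nu_M^K$ with $\theta=1/M$, and to $\nu_f$ with $\lambda=1$. The bias is
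\[
\E D(\nu_M^K)-D(\nu_f)\ge p_R\,Q(\lambda_0R+2/R)-e^{R^2-R^3}=\exp\big(-(a+\tfrac12\lambda_0^2+o(1))R^2\big).
\]
Since $a+\lambda_0^2/2=\lambda_0(\lambda_0+\frac12)$, this equals $M^{-\lambda_0+o(1)}$.

\emph{Step 3: reduction of (ii) to testing.} We will construct two laws $\mathbb Q_0,\mathbb Q_1$ for $f$, and numbers $U_*$ and $g>0$, with the following properties.
\begin{itemize}
\item[(a)] For every algorithm, the two laws of its output have total variation distance at most $\frac12$.
\item[(b)] With probability $1-o(1)$, we have $I(\nu_f)\ge U_*+g$ under $\mathbb Q_0$ and $I(\nu_f)\le U_*-g$ under $\mathbb Q_1$.
\end{itemize}
By (a), $\mathbb Q_0(\widehat J-h_d\le U_*)+\mathbb Q_1(\widehat J-h_d>U_*)\ge\frac12$. By (b), some labelling then has mean absolute error at least $g/5$ when $M$ is large. In both constructions the labels are i.i.d.\ given a parameter $t$. Given $t$, a newly revealed label has the same law whichever index the algorithm selects. The output is thus a randomized function of $M$ conditionally i.i.d.\ labels, and it suffices to check (a) for these labels.

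\emph{Step 4: the case $a\ge\frac14$.} Let $R\ge2$ be minimal with $R^3\ge2\log M$. Then $n_R\ge M^2$, and both $e^{R^2}$ and $1/p_R$ are $M^{o(1)}$. Put $d=n_R$ and identify $\mathcal I_R$ with $\{1,\dots,d\}$. Let $f(j)=j\zeta_j$, where the $\zeta_j$ are independent Bernoulli$(t)$ variables; these bits play the role of the labels in Step~3. Take $t=\frac12+\frac1{4\sqrt M}$ under $\mathbb Q_0$ and $t=\frac12$ under $\mathbb Q_1$. The KL divergence between the two laws of $M$ bits is at most $\frac14$, so Pinsker's inequality gives (a). By Lemma~\ref{lem:simplex} with $\lambda=1$,
\[
\E\big|I(\nu_f)-\tfrac12R^2p_Rt\big|\le R^2n_R^{-1/2}+e^{R^2}/n_R\le M^{-1+o(1)} .
\]
Hence (b) holds with $g=R^2p_R/(32\sqrt M)=M^{-1/2+o(1)}$.

\emph{Step 5: the case $a<\frac14$.} Put $\lambda=2a<\frac12$ and fix an integer $r>\max\{1,1/\varepsilon\}$. Let $R$ be minimal with $d_R\ge M^{1+\varepsilon}$, and write $d=d_R=M^{1+\varepsilon+o(1)}$ and $\tau=R^{-2/\lambda}$.

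Consider the nodes $s_0=0$, $s_1=\tau$ and $s_j=j/r$ for $2\le j\le r$. Let $c_j$ be the value at $\tau^2$ of the $j$th Lagrange basis polynomial. Then $P(\tau^2)=\sum_jc_jP(s_j)$ for all polynomials $P$ of degree at most $r$. The product formula for the basis polynomials gives
\[
c_0=1+o(1),\qquad c_1=\tau(1+o(1)),\qquad c_j=\mathcal O(\tau^3)\quad(j\ge2).
\]
With $c_j^\pm=\max\{\pm c_j,0\}$ and $c=\sum_jc_j^+=1+\sum_jc_j^-=1+o(1)$, define the probability measures
\[
\Pi_0=\frac1c\Big(\delta_{\tau^2}+\sum_jc_j^-\delta_{s_j}\Big),\qquad\Pi_1=\frac1c\sum_jc_j^+\delta_{s_j}
\]
on $[0,1]$. Their moments agree up to order $r$. Since $2+2\lambda<3$, for large $M$ we have
\begin{equation}\label{eq:Pi}
\int s^{1+\lambda}\,\Pi_0(\rd s)=\mathcal O(\tau^{2+2\lambda}),\qquad\Pi_1(\{\tau\})\ge\tau/2 .
\end{equation}
Under $\mathbb Q_i$, draw $t_1,\dots,t_d$ independently from $\Pi_i$, and then draw $f$ from $\mathbb P_t$.

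A label can be generated by choosing $k$ uniformly in $\{1,\dots,d\}$ and replacing it by $0$ with probability $1-t_k$. Condition on the $M$ chosen indices. If none occurs more than $r$ times, the probability of each outcome is a product of expectations of polynomials of degree at most $r$ in the $t_k$. It is therefore the same under $\mathbb Q_0$ and $\mathbb Q_1$. Some index occurs more than $r$ times with probability at most $M^{r+1}d^{-r}\le M^{1-r\varepsilon}=o(1)$. This proves (a).

For (b), put
\[
g_0=R^{-3-2\lambda}\tau^{2+\lambda}d^{-\lambda}=d^{-\lambda+o(1)} .
\]
Note that $e^{\lambda(1+\lambda)R^2/2}p_R^{1+\lambda}=R^{-2-2\lambda}$. Under $\mathbb Q_0$, Lemma~\ref{lem:simplex} and \eqref{eq:Pi} give
\[
\E D(\rho_t)=\mathcal O\big(R^{-2-2\lambda}\tau^{2+2\lambda}d^{-\lambda}\big)=\mathcal O(g_0/R).
\]
Under $\mathbb Q_1$, with probability $1-o(1)$ at least $d\tau/4$ of the $t_k$ equal $\tau$. For $\theta=p_R\tau/d$, we have
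\[
z:=\frac{2-\log\theta}R-\frac R2=\lambda R+\frac{\log(R^2/\tau)+\mathcal O(1)}R .
\]
Since $Q(z)\sim(2\pi)^{-1/2}z^{-1}e^{-z^2/2}$ and $d\ge e^{(1+\lambda)R^2/2}$, Lemma~\ref{lem:simplex} yields on this event
\[
D(\rho_t)\ge\frac{p_R\tau^2}4\,Q(z)\ge c_*\,\frac{p_R\tau^2}R\Big(\frac\tau{R^2}\Big)^\lambda e^{-\lambda^2R^2/2}\ge c_*g_0,
\]
with $c_*>0$ independent of $M$.

The remaining term of $I(\rho_t)$ is $\frac{R^2p_R}{2d}\sum_kt_k$. It has the same mean $\bar U$ under both laws, and its standard deviation is at most $d^{-1/2}=o(g_0)$. The error $1/d$ in \eqref{eq:lln} is also $o(g_0)$. By the Markov and Chebyshev inequalities, (b) holds with $U_*=\bar U-c_*g_0/2$ and $g=c_*g_0/4$. Finally, $g/5=M^{-\lambda(1+\varepsilon)+o(1)}\ge M^{-\lambda-\varepsilon}$ for large $M$.
\end{proof}

\section{QMC based GMM evidence surrogate}\label{sec:QMC}

As in \cite[Section~4]{CHHS}, suppose that $\G_K$ depends on $K$ coordinates, whose prior law we again denote by $\mu$. This law is either uniform on $\Omega=[0,1]^K$ or standard Gaussian on $\Omega=\R^K$. For $\uu\subset\{1,\dots,K\}$, write $\partial^\uu=\prod_{j\in\uu}\partial/\partial x_j$.

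\begin{assumption}\label{ass:QMC}
The map $\G_K:\Omega\to\R^d$ is continuous, and there are $b_1,\dots,b_K>0$ and $c\ge0$ such that its weak derivatives satisfy
\[
|\partial^\uu\G_K(x)|\le|\uu|!\,e^{c|x|_1}\prod_{j\in\uu}b_j\qquad\text{for all }\uu\ne\emptyset,\quad\text{where }|x|_1=\sum_j|x_j| .
\]
\end{assumption}

For fixed $K$ and the uniform prior, this is the condition $\G_K\in W^{1,\infty}_{\rm mix}$ of \cite[Theorem~3]{CHHS}. For the Gaussian prior, it allows the derivatives to grow exponentially.

\subsection{Reduction to a worst-case integration error}

Put $\alpha_j=b_j+(K+2)c$ and $B_\uu=|\uu|!\prod_{j\in\uu}(2b_j)$. Let $\F$ be the set of continuous functions $f:\Omega\to\R$ with
\[
|\partial^\uu f(x)|\le B_\uu\exp\Big(\sum_j\alpha_j|x_j|\Big)\qquad\text{for all }\uu,\text{ including }\uu=\emptyset .
\]
This class involves neither $d$ nor the particular forward map.

\begin{lemma}\label{lem:class}
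Under Assumption~\ref{ass:QMC}, $\psi_\rho\circ\G_K\in(2+m_2(\rho))\,\F$ for every $\rho$ with $m_2(\rho)<\infty$.
\end{lemma}

\begin{proof}
Let $\ell(x)=\sum_jb_j|x_j|$. Since $\G_K(0)=0$, we have $|\G_K(x)|\le\ell(x)e^{c|x|_1}$. Using $1+\ell^2/2\le e^\ell$, we get
\begin{equation}\label{eq:envelope}
2+|\G_K(x)|^2+m_2(\rho)\le(2+m_2(\rho))\,e^{\ell(x)+2c|x|_1}.
\end{equation}
Together with Lemma~\ref{lem:basic}(i), this settles $\uu=\emptyset$. For $\uu\neq\emptyset$, the chain rule gives
\[
\partial^\uu(\psi_\rho\circ\G_K)=\sum_{P}D^{|P|}\psi_\rho(\G_K)\big[\partial^{\mathfrak v}\G_K:\mathfrak v\in P\big],
\]
where $P$ runs over the partitions of $\uu$. The formula extends to weak derivatives by mollification, since all derivatives involved are locally bounded. Each term has at most $K$ factors $\partial^{\mathfrak v}\G_K$. Moreover,
\[
\sum_P|P|!\prod_{\mathfrak v\in P}|\mathfrak v|!=2^{|\uu|-1}|\uu|!,
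\]
because both sides count orderings of $\uu$ cut into nonempty consecutive blocks. The claim now follows from Lemma~\ref{lem:deriv} in the appendix, Assumption~\ref{ass:QMC} and \eqref{eq:envelope}.
\end{proof}

\begin{proposition}\label{prop:wce}
Let Assumption~\ref{ass:QMC} hold. For any nodes in $\Omega$ and any probability weights,
\[
|I(\nu^K)-I(\nu_M^K)|\le\big(6+m_2(\nu^K)\big)\,e_\F,\qquad
e_\F:=\sup_{f\in\F}\Big|\int f\,\rd\mu-\sum_mp_mf(X_m)\Big| .
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:class} with $\rho=\delta_0$ gives $|\G_K|^2\in4\F$, so $m_2(\nu_M^K)\le m_2(\nu^K)+4e_\F$. If $e_\F>1$, the claim follows from $0\le I(\rho)\le m_2(\rho)/2$. Suppose $e_\F\le1$. By \eqref{eq:min},
\[
\int\psi_{\nu^K}\,\rd(\nu^K-\nu_M^K)\le I(\nu^K)-I(\nu_M^K)\le\int\psi_{\nu_M^K}\,\rd(\nu^K-\nu_M^K).
\]
By Lemma~\ref{lem:class}, both outer expressions are cubature errors of functions in $(6+m_2(\nu^K))\F$.
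\end{proof}

\subsection{Uniform and Gaussian priors}

We take $p_m=1/M$ and the shifted lattice points $mz/M+\Delta\bmod1$, with $\Delta$ uniform on $[0,1]^K$. In the Gaussian case, the inverse normal distribution function is applied to each coordinate. In both cases every node has law $\mu$.

Fix a number
\begin{equation}\label{eq:B}
B\ge\sum_{j=1}^Kb_j^{2/3}+cK^2,\qquad\text{so that}\quad\sum_j\alpha_j\le\bar\alpha:=B^{3/2}+3B .
\end{equation}
Let $\omega=1$ in the uniform case and $\omega(t)=e^{-2(1+\bar\alpha)|t|}$ in the Gaussian case. For weights $\gamma_\uu>0$, let $\W$ be the unanchored Sobolev space with norm
\[
\|f\|_\W^2=\sum_\uu\frac1{\gamma_\uu}\int\Big(\int\partial^\uu f(x)\,\mu(\rd x_{-\uu})\Big)^2\prod_{j\in\uu}\omega(x_j)\,\rd x_\uu,
\]
where $x_{-\uu}$ collects the coordinates outside $\uu$. Let $e_\W(\Delta)$ be the worst-case error of the shifted rule over the unit ball of $\W$. The component-by-component (CBC) construction yields a generating vector $z$ such that, for every $\theta\in(\frac12,1]$,
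\begin{equation}\label{eq:cbc}
\E^\Delta e_\W(\Delta)^2\le\Big(\frac1{\phi(M)}\sum_{\uu\ne\emptyset}\gamma_\uu^\theta\varrho^{|\uu|}\Big)^{1/\theta}.
\end{equation}
Here $\phi$ is Euler's totient function, and $\varrho\ge1$ depends only on $\theta$ and $\omega$. See \cite[Theorem~5.8]{DKS} for the cube and \cite[Theorem~8 and Table~1]{NK} for $\R^K$. In \eqref{eq:cbc} the supremum over integrands is inside the expectation. We need this because the integrand $\psi_{\nu_M^K}\circ\G_K$ depends on the shift.

\begin{theorem}\label{thm:QMC}
Let $\mu$ be uniform or Gaussian, let $b_j$, $c$ and $B$ satisfy \eqref{eq:B}, and let $\varepsilon>0$. There are weights $\gamma_\uu$ such that the CBC lattice rule has the following property for every $M\ge2$. There is a function $\mathcal E_M$ of the shift, with $\|\mathcal E_M\|_2\le CM^{-1+\varepsilon}$, such that
\begin{equation}\label{eq:uniform}
|I(\nu^K)-I(\nu_M^K)|\le\mathcal E_M
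\end{equation}
simultaneously for all $d$ and all $\G_K$ satisfying Assumption~\ref{ass:QMC} with these $b_j$ and $c$. For each such map,
\[
\|J-\Jt\|_2\le C\big(\delta_K+\delta_K^2+M^{-1+\varepsilon}+N^{-1/2}\big).
\]
The constant $C$ depends only on $B$ and $\varepsilon$. In particular, it is independent of $K$ if $c=0$ and $\sum_{j\ge1}b_j^{2/3}<\infty$.
\end{theorem}

\begin{proof}
Choose $\theta\in(\frac12,1)$ with $1/(2\theta)>1-\varepsilon$. Put $q=2\theta/(1+\theta)\in(\frac23,1)$ and $\gamma_\uu=B_\uu^{2/(1+\theta)}$, so that $\gamma_\uu^\theta=B_\uu^2/\gamma_\uu=B_\uu^q$. Since $\sum_j(2b_j)^q\le2B^{3q/2}$ and $q<1$,
\begin{equation}\label{eq:sum}
\sum_\uu B_\uu^q\varrho^{|\uu|}\le\sum_{n\ge0}(n!)^{q-1}\big(2\varrho B^{3q/2}\big)^n\le C .
\end{equation}

For either prior and $\alpha\ge0$, we have $\int e^{\alpha|x_j|}\mu(\rd x)\le e^{\alpha+\alpha^2/2}$. The integral $\int e^{2\alpha_j|t|}\omega(t)\,\rd t$ is at most $e^{2\alpha_j}$ in the uniform case and at most $1$ in the Gaussian case. Hence every $f\in\F$ satisfies
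\[
\|f\|_\W^2\le e^{2\bar\alpha+\bar\alpha^2}\sum_\uu B_\uu^q\le C,
\]
and so $e_\F\le Ce_\W(\Delta)$. The same exponential moments and $|\G_K|^2\in4\F$ give $m_2(\nu^K)\le C$ and $\E\,m_4(\nu_M^K)=m_4(\nu^K)\le C$.

Proposition~\ref{prop:wce} now yields \eqref{eq:uniform} with $\mathcal E_M=Ce_\W(\Delta)$. By \eqref{eq:cbc}, \eqref{eq:sum} and $\phi(M)=M^{1-o(1)}$, we have $\|\mathcal E_M\|_2\le CM^{-1+\varepsilon}$. Theorem~\ref{thm:decomp} gives the RMSE bound.
\end{proof}

\begin{remark}[Design optimization]
Suppose that the whitened forward maps of all designs satisfy Assumption~\ref{ass:QMC} with common $b_j$ and $c$, and use the same nodes for each design. By \eqref{eq:uniform}, a maximizer of the surrogate gain $I(\nu_M^K)$ has a value of $I(\nu^K)$ within $2\mathcal E_M$ of the supremum. This requires neither compactness of the design domain nor continuity in the design.
\end{remark}

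\section{Model problems}\label{sec:examples}

We discuss the two models used in the numerical experiments of \cite[Section~5]{CHHS}. No new computations are reported.

\subsection{Deconvolution}

This model is linear with a Gaussian prior. Its parameters violate \eqref{eq:old}, and the observed MC rate is explained in \cite[Remark~6]{CHHS} by a calculation specific to linear maps. Theorem~\ref{thm:Gauss} covers this model and all its Lipschitz perturbations. Assumption~\ref{ass:QMC} holds with $c=0$, so Theorem~\ref{thm:QMC} gives the observed QMC order for CBC lattices.

In contrast, the hypothesis of \cite[Theorem~4]{CHHS}, taken with the exponential weight suggested there, already fails for a scalar linear model. For $K=d=1$, it requires
\[
\int_\R e^{-2\alpha|x|}\int_\R\frac{\big(\partial_x\varphi_0(y-\G_K(x))\big)^2}{\pi_{\nu^K}(y)}\,\rd y\,\rd x<\infty
\]
for some $\alpha>0$. Let $\G_K(x)=bx$ with $b\neq0$, so that $\pi_{\nu^K}$ is the density of $\mathcal N(0,1+b^2)$. Restrict the inner integral to those $y$ for which $y-bx$ has the sign of $bx$. There $|y|\ge|bx|$, so the inner integral is at least a positive multiple of $\exp(b^2x^2/(2+2b^2))$. The double integral therefore diverges.

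\subsection{Elliptic PDE with a random diffusion coefficient}

In the second model, a uniformly elliptic diffusion coefficient depends affinely on uniform parameters, with $j$th term of size $\mathcal O(j^{-2})$. The solution $u$ satisfies $\|\partial^\uu u\|_{H_0^1}\le C|\uu|!\prod_{j\in\uu}(Cj^{-2})$ \cite{CDS}. The experiments in \cite{CHHS} observe three point values. Consider instead any bounded linear observation operator $O:H_0^1\to\R^d$. Then Assumption~\ref{ass:QMC} holds with $c=0$ and $b_j=C'j^{-2}$, where $C'$ depends on the observations only through $\|\Gamma^{-1/2}O\|$. Theorem~\ref{thm:QMC} applies uniformly in $K$ and $d$. This includes observing any number of $L^2$-orthonormal coefficients of $u$ in white noise of fixed intensity.

\section{Conclusion}\label{sec:concl}

For Lipschitz forward maps and sub-Gaussian priors, the optimal dimension-free convergence exponent for the evidence entropy is $\min\{\frac12,2L_2/L_1^2\}$. Sampling from the prior is suboptimal once $L_1^2>\frac83L_2$, and tilting the prior restores the optimal exponent. Gaussian priors have no such threshold. Under mixed derivative bounds, lattice rules give almost first-order convergence uniformly in the data dimension and the design. We have not determined the subpolynomial factors at and beyond the two thresholds. As in \cite{CHHS}, the $MN$ kernel evaluations in \eqref{eq:estimator} are not counted in the cost.

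\appendix
\section{On derivatives of the function $\psi_\rho$}

\begin{lemma}\label{lem:deriv}
If $m_2(\rho)<\infty$, then $\psi_\rho$ is smooth, and for all $k\ge1$ and $v_1,\dots,v_k\in\R^d$,
\[
\big|D^k\psi_\rho(s)[v_1,\dots,v_k]\big|\le\sqrt{k!}\,\big(2+|s|^2+m_2(\rho)\big)\prod_{j=1}^k|v_j| .
\]
\end{lemma}

\begin{proof}
We have $\imath_\rho(s+h,z)=\imath_\rho(s,z+h)+h\cdot z+|h|^2/2$. With $\Lambda_h=\exp(h\cdot Z-|h|^2/2)$, a Gaussian change of measure gives
\[
\psi_\rho(s+h)=\tfrac12|h|^2+\E\big[\imath_\rho(s,Z)\Lambda_h\big].
\]
The map $h\mapsto\Lambda_h$ is smooth with values in $L^2$, so $\psi_\rho$ is smooth. Let $H$ be the derivative of this map at $h=0$ in the directions $v_1,\dots,v_k$. Differentiating $\E[\Lambda_h\Lambda_{h'}]=e^{h\cdot h'}$ in both variables yields
\[
\E H^2=\sum_{\sigma}\prod_{j=1}^kv_j\cdot v_{\sigma(j)}\le k!\prod_{j=1}^k|v_j|^2,
\]
where $\sigma$ runs over the permutations of $\{1,\dots,k\}$. Apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:basic}(i) to $\E[\imath_\rho(s,Z)H]$. The term $|h|^2/2$ contributes only for $k=2$, and then at most $|v_1||v_2|$.
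\end{proof}

\end{document}
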